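# A SHARP ROOT-$n$ ITERATION BOUND FOR ROBUST SIMULATION BY SQMP OVER SEMIALGEBRAIC AMBIGUITY SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust simulation evaluates a policy by its worst expected cost over a family of normal input distributions. The SQMP algorithm of Hu, Cao and Hong treats a sample-average approximation of this problem built from $n$ simulation runs. Their theorem gives convergence if the approximation has finitely many stationary points, and it gives no rate. We show that the sampling error itself supplies both finiteness and a rate. We assume that the ambiguity sets of the mean and the inverse covariance are compact, convex and semialgebraic, that the cost is nonnegative and not almost everywhere zero, and that the likelihood-ratio estimator has a bounded second moment near these sets. We need neither a smooth cost nor a second-order condition. At any fixed confidence level and for all large $n$, SQMP converges linearly to a stationary point from every start, and all but $O\big(\sqrt n\log(1+1/(\varepsilon\sqrt n))\big)$ of its iterates are $\varepsilon$-stationary. The constant depends on the model and the dimension, but the exponent of $n$ does not. One-dimensional examples show that this exponent cannot be lowered.

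## 1 INTRODUCTION

Climate policies are often compared by simulating a model whose inputs are uncertain and whose input distribution is itself only partly known. Hu et al. (2010, 2012) proposed to rate a policy by its largest expected cost over all normal distributions with mean and covariance in given ambiguity sets. A change of measure turns $n$ simulation runs into a sample-average approximation (SAA) of this problem. The SAA is generally not convex. Their algorithm, Sequential Quadratic & Maxdet Programs (SQMP), improves the mean and the covariance in turn.

Their main result, Theorem 3 of Hu et al. (2010), states that the objective values increase, that cluster points are stationary, and that the iterates converge if the SAA has finitely many stationary points. It does not say when this hypothesis holds or how many iterations are needed. The second question is delicate because the simulation model is a black box. The true objective may have degenerate stationary points, and it is constant along a line of means whenever one input has no effect on the cost.

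Later work gives partial answers. For semialgebraic constraints, Kurdyka–Łojasiewicz theory yields convergence for each fixed sample (Attouch et al. 2013, Bolte and Pauwels 2016; see Yamasaki and Tanaka 2024 for the mean shift algorithm). The resulting rate may be sublinear, and its exponent and constants depend on the sample in an unspecified way. General complexity bounds for block majorization-minimization are of order $\varepsilon^{-2}$, up to logarithms (Lyu and Li 2020). Améndola and Rodriguez (2026) and Okuno (2026), extending an argument of Wang, proved that a Gaussian mixture has finitely many critical points. This settles finiteness for a fixed covariance and an unconstrained mean, but it does not bound the number of iterations.

Other results rely on additional structure. Mei et al. (2018) and Li et al. (2019) transfer properties of a true objective to its sample version under assumptions on the true Hessian. Drusvyatskiy et al. (2016) and Cortild and Cartis (2026) remove degeneracy by perturbing the objective. Iteration counts of order $\sqrt n$ are known for the EM algorithm on particular two-component mixtures, run until statistical precision is reached (Dwivedi et al. 2020, Wu and Zhou 2021).

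In this paper we analyze SQMP without modifying or perturbing it. We assume semialgebraic convex ambiguity sets, a nonzero nonnegative cost and a second-moment bound. We prove that, at any fixed confidence level and for large $n$, SQMP converges linearly from every starting point, and the number of iterates that are not $\varepsilon$-stationary is

$$O\left(\sqrt n\,\log\Big(1+\frac1{\varepsilon\sqrt n}\Big)\right),$$

simultaneously for all $\varepsilon>0$. This is always $O(1/\varepsilon)$. At the statistical precision $\varepsilon=n^{-1/2}$ it is $O(\sqrt n)$, where the general bound gives order $n$. Beyond that precision it grows only logarithmically. We also give a version that is uniform over simulation models, a smaller exponent when the true problem has finitely many stationary points, and lower bounds.

The proof magnifies the nearly stationary set of the true problem to the scale of the sampling error and covers it with a bounded number of smooth charts. The charts come from theorems of Pila and Wilkie (2006) and Binyamini and Novikov (2019). The use of tame geometry to bound nearly critical values is due to Yomdin (see Yomdin and Comte 2004). We then show that the sampling error removes degeneracy on every chart. This step is a quantitative form of Bulinskaya's lemma (see Azaïs and Wschebor 2009) that does not require the error to have a density.

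Section 2 states the problem, the assumptions and the algorithm. Section 3 proves the upper bounds. Section 4 proves the lower bounds and closes with the limitations of the results.

## 2 PROBLEM FORMULATION

### 2.1 Basic Formulation

Let $\xi\in\Re^d$ be the input of the simulation and $c(\xi)$ its output. Write $\theta=(\mu,X)$, and let $\phi_\theta$ be the normal density with mean $\mu$ and covariance matrix $X^{-1}$. Let $\mathbb S^d$ and $\mathbb S^d_{++}$ be the sets of symmetric and of positive definite $d\times d$ matrices. Using the Frobenius norm, we identify $\Re^d\times\mathbb S^d$ with $\Re^m$, where $m=d(d+3)/2$.

The ambiguity set is $\Theta=\mathscr M\times\mathscr X$, with $\mathscr M\subset\Re^d$ and $\mathscr X\subset\mathbb S^d_{++}$. Fix a sampling density $f>0$ on $\Re^d$ and put $L(\theta,\xi)=c(\xi)\phi_\theta(\xi)/f(\xi)$. The true problem and its SAA are

$$\max_{\theta\in\Theta}\ g(\theta):=\mathrm E_f[L(\theta,\xi)],\qquad\qquad \max_{\theta\in\Theta}\ \bar g_n(\theta):=\frac1n\sum_{j=1}^nL(\theta,\xi_j),$$

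where $\xi_1,\dots,\xi_n$ are independent with density $f$.

Let $N(\theta)$ be the normal cone of $\Theta$ at $\theta$. We measure stationarity by

$$r(\theta)=\operatorname{dist}(\nabla g(\theta),N(\theta)),\qquad r_n(\theta)=\operatorname{dist}(\nabla\bar g_n(\theta),N(\theta)).$$

The zero sets $K$ and $\bar K_n$ of these functions are the sets of stationary points of the two problems. They contain the maximizers, so they are nonempty. A point is *$\varepsilon$-stationary* if $r_n(\theta)\le\varepsilon$.

### 2.2 The Ambiguity Sets and the Simulation Model

**Assumption 1.** *The sets $\mathscr M$ and $\mathscr X$ are nonempty, compact, convex and semialgebraic.*

Ellipsoids, boxes and sets defined by linear matrix inequalities are semialgebraic. Hence Assumption 1 covers all four ambiguity sets of Hu et al. (2010).

**Assumption 2.** *The function $c$ is measurable and nonnegative, and $g\ge1$ on $\Theta$. There are an open set $U$ with $\Theta\subset U\subset\Re^d\times\mathbb S^d_{++}$ and a number $B$ such that $\mathrm E_f[L(\theta,\xi)^2]\le B$ for all $\theta\in U$.*

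The inequality $g\ge1$ is a normalization. Unless $c=0$ almost everywhere, it can be arranged by scaling $c$, which does not change the iterates.

The moment bound holds for both sampling densities suggested by Hu et al. (2010) under mild conditions. Suppose first that $f$ is normal with covariance $\Sigma_u$ and that $X^{-1}\preccurlyeq\Sigma_u$ on $\mathscr X$. Any prescribed moment of $\phi_\theta/f$ is then bounded on a small enough $U$. By Hölder's inequality, it suffices that $\mathrm E_f[c^{2+\gamma}]<\infty$ for some $\gamma>0$. If $f$ is a multivariate $t$ density, it suffices that $c$ grows at most exponentially.

To treat several results at once, we use the following condition, where $\beta\in[0,1]$.

**Condition G($\beta$).** *There are a finite set $\mathscr P\subset\Theta$ and $b>0$ such that $\operatorname{dist}(\theta,\mathscr P)\le bt^\beta$ whenever $\theta\in\Theta$, $t>0$ and $r(\theta)\le t$.*

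Condition G(0) always holds, with a single point and $b=1+\operatorname{diam}\Theta$. Our main theorem uses only this case.

### 2.3 Sequential Quadratic & Maxdet Programs

Define $w_j(\theta)=L(\theta,\xi_j)/\sum_iL(\theta,\xi_i)$ and

$$V(\theta)=\sum_{j}w_j(\theta)\xi_j,\qquad \Pi(\theta)=\sum_{j}w_j(\theta)(\xi_j-\mu)(\xi_j-\mu)^T.$$

The weights are well defined when $\bar g_n>0$, which holds on all the events used below.

**Algorithm SQMP** (Hu et al. 2010). Choose $\theta_0\in\Theta$ and repeat the following steps for $k=0,1,\dots$

**Step 1.** Let $\mu_{k+1}$ maximize $-\frac12\mu^TX_k\mu+V(\mu_k,X_k)^TX_k\mu$ over $\mathscr M$.

**Step 2.** Let $X_{k+1}$ maximize $-\mathbf{tr}(\Pi(\mu_{k+1},X_k)X)+\log\det X$ over $\mathscr X$.

Stationary points are fixed by both steps, so we omit the stopping test. We write $\theta_k=(\mu_k,X_k)$ and

$$T(\varepsilon)=\#\{k\ge1:\ r_n(\theta_k)>\varepsilon\}.$$

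In particular, an $\varepsilon$-stationary point is found within $T(\varepsilon)+1$ iterations.

## 3 CONVERGENCE ANALYSIS

Assumptions 1 and 2 are in force throughout this section. We put $\sigma=n^{-1/2}$. The symbol $\|h\|_3$ denotes the supremum over $\Theta$ of the norms of the derivatives of $h$ of orders $0$ to $3$. The letters $C,C_1,C_2$ denote constants, at least $1$, that depend only on $\Theta$, $U$, $f$, $B$ and the constant $b$ of Condition G($\beta$). The value of $C$ may change from line to line.

### 3.1 The Sampling Error

We first bound the sampling error from above.

**Lemma 1.** *There is $\varrho\in(0,1]$, depending only on $\Theta$ and $U$, with the following property. For each $\theta\in\Theta$, the functions $L(\cdot,\xi)$ and $g$ extend holomorphically to the polydisc with center $\theta$ and radius $\varrho$, and $\mathrm E_f[\sup_z|L(z,\xi)|^2]\le C$, where $z$ ranges over that polydisc. Moreover,*

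$$\|g\|_3\le C,\qquad \mathrm E_f\|\nabla L(\theta,\xi)\|\le C,\qquad \mathrm E\|\bar g_n-g\|_3^2\le C/n.$$

*Proof.* Write $\phi_\theta(\xi)=\exp\{\langle\zeta(\theta),S(\xi)\rangle+\Lambda(\theta)\}$, where $\zeta(\theta)=(X\mu,X)$, $S(\xi)=(\xi,-\xi\xi^T/2)$ and $\Lambda$ is analytic. The set $\zeta(U)$ is open. Given $\theta\in\Theta$, choose a closed cube in $\zeta(U)$ centered at $\zeta(\theta)$, and denote its vertices by $\zeta(\theta^{(v)})$.

On a small polydisc about $\theta$, the function $\Lambda$ is holomorphic and bounded, and $\operatorname{Re}\zeta(z)$ lies in the cube. A linear function on a cube is largest at a vertex. Hence $|L(z,\xi)|$ is at most a constant times $\sum_vL(\theta^{(v)},\xi)$. Assumption 2 and the compactness of $\Theta$ give $\varrho$ and the bound on the supremum. The function $g$ is holomorphic by the theorems of Fubini and Morera, and Cauchy's estimates give the first two inequalities.

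For the last inequality, cover $\Theta$ by at most $C$ polydiscs of radius $\varrho/2$ with centers in $\Theta$. On each of them, the derivatives of $\bar g_n-g$ up to order $3$ are bounded by $C$ times its $L^2$ norm on the concentric polydisc of radius $\varrho$. Now integrate the bound $\mathrm E|\bar g_n(z)-g(z)|^2\le C/n$ over $z$. ∎

Next we show that the error in the gradient is spread out in all $m$ directions. The nonnegativity of $c$ is what makes this true for every model.

**Lemma 2.** *For all $\theta\in\Theta$, $y\in\Re^m$ and $t\ge1/n$,*

$$\Pr\{\|\nabla\bar g_n(\theta)-y\|\le t\}\le C(t\sqrt n)^m.$$

*Proof.* For a unit vector $v=(v_\mu,v_X)$, let $Y=\langle v,\nabla L(\theta,\xi)\rangle=L(\theta,\xi)p(\xi)$, where

$$p(\xi)=v_\mu^TX(\xi-\mu)-\tfrac12(\xi-\mu)^Tv_X(\xi-\mu)+\tfrac12\mathbf{tr}(X^{-1}v_X).$$

The polynomial $p$ is nonzero and has mean zero under $\phi_\theta$. It therefore takes both signs, and its level sets are Lebesgue null. Under $f$, the probabilities of $\{p>0\}$, $\{p<0\}$ and $\{|p|\le t_0\}$ are thus continuous in $(\theta,v)$. By compactness and Dini's theorem, there are $\pi_0,t_0>0$, depending only on $\Theta$, $f$ and $B$, such that

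$$\Pr\{p>0\}\ge\pi_0,\qquad\Pr\{p<0\}\ge\pi_0,\qquad\Pr\{|p|\le t_0\}\le1/(8B).$$

The Paley–Zygmund inequality gives $\Pr\{L\ge1/2\}\ge1/(4B)$. Hence $\Pr\{|Y|\ge t_0/2\}\ge1/(8B)$.

Let $Y'$ be an independent copy of $Y$. Since $L\ge0$, each of the events $\{Y'\ge0\}$ and $\{Y'\le0\}$ has probability at least $\pi_0$. Thus $\Pr\{|Y-Y'|\ge t_0/2\}\ge\pi_0/(8B)$. By Lemma 1 and Markov's inequality, there is $C_1$ such that

$$\Pr\{t_0/2\le|Y-Y'|\le C_1\}\ge\pi_0/(16B).$$

Let $\varphi$ be the characteristic function of $\nabla L(\theta,\xi)$. For $0\le x\le1/C_1$,

$$1-|\varphi(xv)|^2=\mathrm E[1-\cos(x(Y-Y'))]\ge x^2/C.$$

So $|\varphi(w)|\le e^{-\|w\|^2/C}$ for $\|w\|\le1/C_1$.

The concentration inequality of Esseen (1968) states that every random vector $Z$ in $\Re^m$ satisfies

$$\sup_y\Pr\{\|Z-y\|\le a\}\le C(m)\,a^m\int_{\|w\|\le1/a}|\mathrm Ee^{i\langle w,Z\rangle}|\,dw,\qquad a>0.$$

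Apply it with $Z=n\nabla\bar g_n(\theta)$ and $a=C_1nt\ge C_1$. The right side is at most $C(nt)^mn^{-m/2}$. ∎

### 3.2 Nearly Stationary Points

Let $Q=(0,1)^m$. We use two forms of the Yomdin–Gromov parametrization theorem. Both are stated in Section 1.1 of Binyamini and Novikov (2019).

**(P1)** (Pila and Wilkie 2006.) Consider a family of subsets of $[-1,1]^{2m}$, each of dimension at most $m$, that is definable in an o-minimal structure. There is a number $J$ such that each member is the union of the images of at most $J$ maps of class $C^2$ on $Q$, whose partial derivatives up to order $2$ are bounded by an absolute constant.

**(P2)** (Binyamini and Novikov 2019, Theorem 1.) For a semialgebraic set of this kind, $J$ is bounded by a polynomial in the sum of the degrees of the defining polynomials. This polynomial depends only on $m$.

We apply (P1) in the o-minimal structure $\Re_{\rm an}$, which contains the semialgebraic sets and the restrictions of analytic functions to compact boxes (see van den Dries and Miller 1996).

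Let $\mathscr N=\{(\theta,\nu):\theta\in\Theta,\ \nu\in N(\theta)\}$. This set is semialgebraic by the Tarski–Seidenberg theorem. The map $(\theta,\nu)\mapsto\theta+\nu$ is injective on it, because $\theta$ is the projection of $\theta+\nu$ onto $\Theta$. Hence $\dim\mathscr N\le m$. A *chart* is a $C^2$ map $(\psi,\nu):Q\to\mathscr N$.

**Lemma 3.** *Suppose that Condition G($\beta$) holds. For each $t\in(0,1]$ there is a finite family of nonrandom charts with the following properties:*

1. *their images contain every $(\theta,\nu)\in\mathscr N$ with $\|\nabla g(\theta)-\nu\|\le2t$;*
2. *the first and second derivatives of $\psi$ are bounded by $Ct^\beta$;*
3. *the map $(\nabla g\circ\psi-\nu)/t$ and its first and second derivatives are bounded by $C$.*

*The number of charts can be bounded by a number that depends on the model but not on $t$. For $\beta=0$, it can alternatively be bounded by $(C\log(2/t))^C$.*

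*Proof.* For $\vartheta\in\mathscr P$ and $\omega,t>0$, consider

$$\left\{\Big(\frac{\theta-\vartheta}{\omega},\frac{\nabla g(\theta)-\nu}{2t}\Big):(\theta,\nu)\in\mathscr N\right\}\cap[-1,1]^{2m}.$$

By Lemma 1, these sets form a family definable in $\Re_{\rm an}$. Each has dimension at most $m$. Take $\omega=b(2t)^\beta$. From each map $(x,z)$ given by (P1), define $\psi=\vartheta+\omega x$ and $\nu=\nabla g\circ\psi-2tz$. Properties 2 and 3 are immediate, and property 1 follows from Condition G($\beta$).

For the alternative bound, cover $\Theta$ by at most $C$ cubes $\{\|\theta-\vartheta\|_\infty\le\varrho/4\}$ with $\vartheta\in\Theta$. By Lemma 1 and Cauchy's estimates, $g$ has a Taylor polynomial $\tilde g$ at $\vartheta$, of degree at most $C\log(2/t)$, such that the derivatives of $g-\tilde g$ up to order $3$ are bounded by $t$ on the cube. Consider

$$\left\{(x,z)\in[-\varrho/4,\varrho/4]^m\times[-1,1]^m:\ (\vartheta+x,\ \nabla\tilde g(\vartheta+x)-3tz)\in\mathscr N\right\}.$$

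This set has dimension at most $m$. It is defined by at most $C$ polynomials of degree at most $C\log(2/t)$. Apply (P2), and put $\psi=\vartheta+x$ and $\nu=\nabla\tilde g\circ\psi-3tz$. Properties 1 and 2 hold by construction. Property 3 follows from the identity $(\nabla g\circ\psi-\nu)/t=3z+\nabla(g-\tilde g)\circ\psi/t$. ∎

For any chart and any $u\in Q$, the function $u'\mapsto\langle\nu(u),\psi(u')\rangle$ is largest at $u'=u$. Hence $D\psi(u)^T\nu(u)=0$, and

$$\nabla(\bar g_n\circ\psi)=D\psi^T\,(\nabla\bar g_n\circ\psi-\nu).\tag{1}$$

This identity lets us treat the boundary and the interior of $\Theta$ together. The next proposition is the main step of the analysis.

**Proposition 1.** *Suppose that Condition G($\beta$) holds, and let $J\ge1$ bound the number of charts in Lemma 3 for all $t\in[\sigma,1]$. For $\delta\in(0,1)$ and suitable $C_1,C_2$, put*

$$\ell=C_1\delta^{-1/2},\qquad\tau=\ell\sigma,\qquad R=\lceil C_2J\ell^m/\delta\rceil.$$

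*If $n\ge R^4$, then the following properties hold together with probability at least $1-\delta$:*

1. *$\|\bar g_n-g\|_3\le\tau\le1/2$;*
2. *$\bar K_n$ has at most $R$ points;*
3. *for every $\theta\in\Theta$ with $r_n(\theta)\le\tau R^{-2}$, there is $\theta^*\in\bar K_n$ such that*
$$\|\theta-\theta^*\|\le CR\tau^{\beta-1}r_n(\theta),\qquad|\bar g_n(\theta)-\bar g_n(\theta^*)|\le CR\tau^{\beta-1}r_n(\theta)^2;$$
4. *for every $t\in[\tau,1]$, the set $\{\bar g_n(\theta):r_n(\theta)\le t\}$ is covered by $J$ intervals of length $Ct^{1+\beta}$.*

*Proof.* By Lemma 1, we can choose $C_1$ so that the event $\Omega_0=\{\|\bar g_n-g\|_3\le\tau\}$ has probability at least $1-\delta/3$. With $C_2\ge2$, we have $\tau\le\ell/R^2\le1/2$.

Take the charts of Lemma 3 with $t=\tau$. For each chart define

$$F=\frac{\nabla\bar g_n\circ\psi-\nu}{\tau}=\frac{\nabla g\circ\psi-\nu}{\tau}+\frac{\nabla(\bar g_n-g)\circ\psi}{\tau}.$$

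On $\Omega_0$, the first and second derivatives of $F$ are bounded by a nonrandom constant $H$ with $1\le H\le C$.

*The good event.* Put $\eta=1/R$ and $\rho=\eta^2$. Divide $[0,1]^m$ into $\rho^{-m}$ closed cells of side $\rho$. Call a pair consisting of a chart and a cell *active* if $\|F\|\le(3+\sqrt m)H\rho$ at the center of the cell. Since $\rho\tau\ge1/n$, Lemma 2 shows that each pair is active with probability at most $C(\ell\rho)^m$. The expected number of active pairs is therefore at most $CJ\ell^m$.

Call a cell a *boundary cell* if it contains a point within distance $\eta$ of $\partial Q$. Such cells form a fraction at most $4m/R$ of all cells. By Markov's inequality, for $C_2$ large, each of the following statements fails with probability at most $\delta/3$:

- fewer than $R/\sqrt m$ pairs are active;
- no pair with a boundary cell is active.

We also take $C_2>H\sqrt m$. From now on, we work on the event where $\Omega_0$ and both statements hold. Property 1 holds there.

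*Nondegeneracy.* We claim that, on every chart,

$$\|F(u)\|\le\rho\quad\Longrightarrow\quad\operatorname{dist}(u,\partial Q)>\eta\ \text{ and }\ \|DF(u)v\|\ge\eta\|v\|\ \text{ for all }v.\tag{2}$$

A cell containing such a point $u$ is active, which gives the first conclusion. Suppose that $\|DF(u)v\|<\eta$ for some unit vector $v$. The segment $\{u+xv:0\le x\le\eta\}$ lies in $Q$, and on it

$$\|F\|\le\rho+\eta^2+H\eta^2/2\le3H\rho.$$

Every cell that meets the segment is thus active. There are at least $\eta/(\sqrt m\rho)=R/\sqrt m$ such cells, which is a contradiction. This proves (2).

*Property 2.* If $u\ne u'$ are zeros of $F$, then (2) and Taylor's formula give $\eta\|u-u'\|\le H\|u-u'\|^2/2$. Hence $\|u-u'\|\ge2\eta/H>\sqrt m\rho$. So a cell contains at most one zero of $F$, and a cell containing a zero is active. The charts therefore have fewer than $R$ zeros in total.

If $\theta\in\bar K_n$, then $(\theta,\nabla\bar g_n(\theta))\in\mathscr N$ and $\|\nabla g(\theta)-\nabla\bar g_n(\theta)\|\le\tau$. By Lemma 3, this pair is the image of one of those zeros.

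*Property 3.* Let $\nu_0$ be the point of $N(\theta)$ nearest to $\nabla\bar g_n(\theta)$. Then $\|\nabla g(\theta)-\nu_0\|\le2\tau$. Hence $(\theta,\nu_0)$ is the image of a point $u_0$ under some chart, and $\|F(u_0)\|=r_n(\theta)/\tau\le\rho$. Consider the differential equation

$$\dot u(x)=-DF(u(x))^{-1}F(u_0),\qquad u(0)=u_0.$$

Its solution satisfies $F(u(x))=(1-x)F(u_0)$. For $0\le x\le1$ it therefore remains in $\{\|F\|\le\rho\}$. By (2), this is a compact subset of $Q$ on which $\|DF^{-1}\|\le R$. So the solution exists on $[0,1]$, and its length is at most $Rr_n(\theta)/\tau$.

The point $\theta^*=\psi(u(1))$ is stationary, and $\|D\psi\|\le C\tau^\beta$ gives the first inequality. Along the path, $\|\nabla\bar g_n\circ\psi-\nu\|\le r_n(\theta)$. Integrating (1) gives the second inequality.

*Property 4.* Now use the charts of Lemma 3 at scale $t\ge\tau$. As above, every $\theta$ with $r_n(\theta)\le t$ lies in the image of some $\psi$. On each chart, $\|\nabla\bar g_n\circ\psi-\nu\|\le Ct+\tau\le Ct$. By (1), $\bar g_n\circ\psi$ varies by at most $Ct^{1+\beta}$ over $Q$. ∎

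Lemma 2 is used at one scale only. Once (2) holds, all smaller scales are controlled deterministically. This is why the sampling error need not have a density.

### 3.3 Iteration Bounds

The following ascent inequality is the usual one for minorize-maximize methods. We include its proof to show that its constant does not depend on $n$.

**Lemma 4.** *If $\|\bar g_n-g\|_3\le1/2$, then for all $k\ge0$,*

$$\bar g_n(\theta_{k+1})-\bar g_n(\theta_k)\ge C^{-1}\big(\|\theta_{k+1}-\theta_k\|^2+r_n(\theta_{k+1})^2\big).$$

*Proof.* On $\Theta$ we have $1/2\le\bar g_n\le C$, and $G=\log\bar g_n$ has a $C$-Lipschitz gradient. Put

$$\Psi(\theta'\mid\theta)=\sum_jw_j(\theta)\log\frac{\phi_{\theta'}(\xi_j)}{\phi_\theta(\xi_j)}.$$

Jensen's inequality gives $G(\theta')-G(\theta)\ge\Psi(\theta'\mid\theta)$. At $\theta'=\theta$, the function $\Psi(\cdot\mid\theta)$ has value $0$ and gradient $\nabla G(\theta)$.

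Step 1 maximizes $\Psi((\cdot,X_k)\mid\theta_k)$, and Step 2 maximizes $\Psi((\mu_{k+1},\cdot)\mid(\mu_{k+1},X_k))$. Their Hessians are $-X_k$ and the Hessian of $\frac12\log\det X$, with eigenvalues in $[-C,-1/C]$. Strong concavity gives

$$G(\theta_{k+1})-G(\theta_k)\ge\|\theta_{k+1}-\theta_k\|^2/C.$$

The gradient of each of these two functions at its maximizer lies in the normal cone of $\mathscr M$ or $\mathscr X$, respectively. It differs from the corresponding block of $\nabla G(\theta_{k+1})$ by at most $C\|\theta_{k+1}-\theta_k\|$. Since $\nabla\bar g_n=\bar g_n\nabla G$, we obtain $r_n(\theta_{k+1})\le C\|\theta_{k+1}-\theta_k\|$. Finally, the increase in $\bar g_n$ is at least half the increase in $G$. ∎

**Proposition 2.** *On the event of Proposition 1, the following properties hold for every $\theta_0\in\Theta$:*

1. *$\theta_k$ converges to a point $\theta_\infty\in\bar K_n$, and $\limsup_k\|\theta_k-\theta_\infty\|^{1/k}\le1-\sigma^{1-\beta}/(CR)$;*
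2. *for every $t>0$, the set $I_t=\{k\ge1:t/2<r_n(\theta_k)\le t\}$ has at most $CJR^4(t+\sigma)^{\beta-1}$ elements, and it is empty for $t>C$.*

*Proof.* By Lemma 4, both $\|\theta_{k+1}-\theta_k\|$ and $r_n(\theta_k)$ tend to zero. For large $k$, property 3 of Proposition 1 gives $\theta_k^*\in\bar K_n$ with $\|\theta_k-\theta^*_k\|\to0$. Since $\bar K_n$ is finite, $\theta_k^*$ is eventually equal to a single point $\theta_\infty$, and $\theta_k\to\theta_\infty$.

Let $\gamma_k=\bar g_n(\theta_\infty)-\bar g_n(\theta_k)\ge0$. With $\kappa=CR\sigma^{\beta-1}$, the same property and Lemma 4 give, for large $k$,

$$\gamma_k\le\kappa(\gamma_{k-1}-\gamma_k),\qquad\|\theta_k-\theta_\infty\|\le\kappa\sqrt{\gamma_{k-1}}.$$

The upper limit is therefore at most $\sqrt{\kappa/(1+\kappa)}\le1-1/(2+2\kappa)$. This proves the first property.

By Lemma 4, the values $\bar g_n(\theta_k)$, $k\in I_t$, are separated by at least $t^2/C$. An interval of length $W$ contains at most $1+CW/t^2$ of them. We distinguish four cases.

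- If $t\le\tau R^{-2}$, these values lie within $CR\tau^{\beta-1}t^2$ of at most $R$ stationary values. Hence $\#I_t\le CR^2\tau^{\beta-1}$.
- If $\tau R^{-2}<t\le\tau$, property 4 of Proposition 1 at scale $\tau$ gives $\#I_t\le J(1+C\tau^{1+\beta}/t^2)\le CJR^4\tau^{\beta-1}$.
- If $\tau<t\le1$, the same property at scale $t$ gives $\#I_t\le CJt^{\beta-1}$.
- If $t>1$, then $\#I_t\le C$ because $\bar g_n\le C$. Moreover, $I_t$ is empty for $t>C$ because $r_n\le\|\nabla\bar g_n\|\le C$.

Since $\max\{t,\tau\}\ge(t+\sigma)/2$, each case gives the stated bound. ∎

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C_0$, depending only on $c$, $f$ and $\Theta$, with the following property. Let $\delta\in(0,1)$, $A=C_0\delta^{-(2m+4)}$ and $n\ge A$. With probability at least $1-\delta$, the following statements hold for all starting points $\theta_0\in\Theta$ and all $\varepsilon>0$:*

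1. *the SAA has at most $A$ stationary points, and $\operatorname{dist}(\theta,\bar K_n)\le A\sqrt n\,r_n(\theta)$ for all $\theta\in\Theta$;*
2. *the iterates of SQMP converge to a stationary point $\theta_\infty$, and*
$$\limsup_{k\to\infty}\|\theta_k-\theta_\infty\|^{1/k}\le1-\frac1{A\sqrt n};$$
3. *the number of iterates that are not $\varepsilon$-stationary satisfies*
$$T(\varepsilon)\le A\sqrt n\,\log\Big(1+\frac1{\varepsilon\sqrt n}\Big).$$

*Proof.* Take $\beta=0$, and let $J$ be the bound in Lemma 3 that does not depend on $t$. Since $R\le CJ\delta^{-1-m/2}$, the choice

$$A=CJ^5\delta^{-(2m+4)}\tag{3}$$

makes $A$ exceed any prescribed constant multiple of $JR^4$. In particular, $n\ge A$ implies $n\ge R^4$, so Propositions 1 and 2 apply.

Proposition 1 bounds the number of stationary points. It also gives the distance bound when $r_n(\theta)\le\tau R^{-2}$. Otherwise, $\operatorname{dist}(\theta,\bar K_n)\le\operatorname{diam}\Theta\le CR^2\sqrt n\,r_n(\theta)$. This proves statement 1. Statement 2 is the first property of Proposition 2.

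For statement 3, sum the second property over $t=2^j\varepsilon$, $j\ge1$, and use

$$\sum_{j\ge1}\frac1{2^j\varepsilon+\sigma}\le\frac1{\log2}\int_\varepsilon^\infty\frac{dx}{x(x+\sigma)}=\frac{\sqrt n}{\log2}\log\Big(1+\frac\sigma\varepsilon\Big).\qquad∎$$

The first statement verifies the finiteness hypothesis of Hu et al. (2010), with a bound that does not grow with $n$. The second strengthens their conclusion to linear convergence. The third covers the whole run, including iterations that follow a passage near a saddle point. The first and third together show that all but $A\sqrt n\log(1+A/\varepsilon)$ of the iterates $\theta_1,\theta_2,\dots$ lie within distance $\varepsilon$ of an exact stationary point.

The dependence of the constant on the simulation model can be removed at a logarithmic price.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Then Theorem 1 remains true with $A=(C\log(2n))^C\delta^{-(2m+4)}$, where $C$ depends only on $\Theta$, $U$, $f$ and $B$.*

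*Proof.* In (3), use the alternative bound of Lemma 3. It is at most $(C\log(2n))^C$ for $t\in[\sigma,1]$. No other constant in the proof depends on $c$. ∎

If the true problem is less degenerate, then the exponent of $n$ improves.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and Condition G($\beta$) hold. There is a constant $C_0$, depending only on $c$, $f$, $\Theta$ and $\beta$, with the following property. Let $\delta\in(0,1)$, $A=C_0\delta^{-(2m+4)}$ and $n\ge A$. With probability at least $1-\delta$, for all $\theta_0\in\Theta$ and all $\varepsilon>0$, the iterates converge to a point $\theta_\infty\in\bar K_n$, and*

$$\limsup_{k\to\infty}\|\theta_k-\theta_\infty\|^{1/k}\le1-\frac1{An^{(1-\beta)/2}},\qquad T(\varepsilon)\le An^{(1-\beta)/2}\log(2+1/\varepsilon).$$

*If $K$ is finite, then Condition G($\beta$) holds for some $\beta>0$.*

*Proof.* Choose $A$ as in (3) and apply Proposition 2. At most $C\log(2+1/\varepsilon)$ of the sets $I_{2^j\varepsilon}$, $j\ge1$, are nonempty. Each has at most $CJR^4\sigma^{\beta-1}$ elements.

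For the last claim, consider the function $t\mapsto\sup\{\operatorname{dist}(\theta,K):r(\theta)\le t\}$. It is bounded and definable in $\Re_{\rm an}$. It tends to $0$ with $t$, because $\mathscr N$ is closed and $\Theta$ is compact. In $\Re_{\rm an}$, such a function is $O(t^\beta)$ for some $\beta\in(0,1]$ (van den Dries and Miller 1996). Take $\mathscr P=K$. ∎

## 4 SHARPNESS OF THE BOUNDS

In this section $d=1$, $\mathscr M=[-1,1]$, and $\mathscr X$ is either $[1/2,1]$ or $\{1\}$. The density $f$ is normal with mean $0$ and variance $2$, and $\theta_0=(1/2,1)$. Assumptions 1 and 2 then hold for every bounded measurable $c\ge1$. Write $h(\mu)=\bar g_n(\mu,1)$.

**Lemma 5.** *Let $|\mu^*|<1/4$, $0<\omega\le1/4$ and $0<\lambda_1\le\lambda_2\le1/4$. Suppose that $h\ge1/2$ on $[-1,1]$, that $h'(\mu^*)=0$, that $h''<0$ on $[\mu^*,1/2]$, and that $\lambda_1\le-h''\le\lambda_2$ on $[\mu^*,\mu^*+\omega]$. Then $\theta_k\to(\mu^*,1)$, and for all $k\ge0$,*

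$$\mu_k-\mu^*\ge\omega e^{-4\lambda_2k},\qquad r_n(\theta_k)\ge\lambda_1\omega e^{-4\lambda_2k}.$$

*Proof.* Direct differentiation gives $V(\mu,1)=\mu+h'/h$ and $\Pi(\mu,1)=1+h''/h$. The map $V(\cdot,1)$ is nondecreasing, since its derivative is a weighted variance. It fixes $\mu^*$ and moves each point of $(\mu^*,1/2]$ to the left. On $[\mu^*,1/2]$ we have $\Pi(\mu,1)<1$, so Step 2 returns $X=1$. By induction, $X_k=1$ and $\mu_{k+1}=V(\mu_k,1)$, and $\mu_k$ decreases to $\mu^*$.

Put $x_k=\min\{\mu_k-\mu^*,\omega\}$, so that $x_0=\omega$. By monotonicity,

$$\mu_{k+1}-\mu^*\ge V(\mu^*+x_k,1)-\mu^*\ge(1-2\lambda_2)x_k\ge e^{-4\lambda_2}x_k.$$

Hence $x_k\ge\omega e^{-4\lambda_2k}$. Finally, $r_n(\theta_k)\ge|h'(\mu_k)|\ge\lambda_1x_k$. ∎

**Theorem 4.** *In the setting of this section, each of the following statements holds for some constant $C$ and all $n\ge C$.*

1. *Let $\mathscr X=[1/2,1]$, $c\equiv1$ and $\beta=0$. With probability at least $1/C$, the iterates converge to a point $\theta_\infty$, and for all $k\ge0$,*
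$$\min\{r_n(\theta_k),\|\theta_k-\theta_\infty\|\}\ge\frac1{C\sqrt n}\exp\big(-Ck\,n^{-(1-\beta)/2}\big).\tag{4}$$
2. *Let $\mathscr X=\{1\}$ and $\beta=1/q$, where $q\ge3$ is odd. There is a bounded $c\ge1$, independent of $n$, that satisfies Condition G($\beta$) and for which the same conclusion holds. Here $C$ depends on $q$.*
3. *Let $\mathscr X=[1/2,1]$. For each $0<\varepsilon\le1/C$ there is a model with $1\le c\le3$, depending on $n$ and $\varepsilon$, such that with probability at least $1/2$,*
$$r_n(\theta_k)>\varepsilon\quad\text{for all }k<C^{-1}\sqrt n\,\log\Big(1+\frac1{\varepsilon\sqrt n}\Big).$$

*Proof.* We use the identity $\int\cos(j\xi)\phi_{(\mu,1)}(\xi)\,d\xi=e^{-j^2/2}\cos(j\mu)$.

For $0<\lambda\le1/4$, let $\mathscr E_\lambda$ be the event that, on $[-1,1]$, we have $h\ge1/2$ and the first and second derivatives of $h(\mu)-\lambda e^{-1/2}\cos\mu$ are at most $\lambda/10$ in absolute value. On this event, $h'(-1/4)>0>h'(1/4)$, and $\lambda/3\le-h''\le\lambda$ on $[-1/2,1/2]$. Lemma 5 with $\omega=1/4$ gives

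$$\min\{r_n(\theta_k),\|\theta_k-\theta_\infty\|\}\ge(\lambda/12)e^{-4\lambda k}.\tag{5}$$

*Statement 1.* Let $\lambda=M\sigma$, where $M$ is a constant to be chosen. Keep the definition of $h$, but draw the sample from the density

$$\tilde f(\xi)=f(\xi)\big(1+\lambda(\cos\xi-e^{-1})\big)\le2f(\xi).$$

The mean of $h(\mu)$ is then $1+\lambda(e^{-1/2}\cos\mu-e^{-1})$. Since $\tilde f\le2f$, the last paragraph of the proof of Lemma 1 applies. It bounds the mean square of the $C^2$ distance between $h$ and its mean by $C\sigma^2$, with $C$ independent of $M$. For large fixed $M$ and large $n$, the event $\mathscr E_\lambda$ therefore has probability at least $1/2$ under $\tilde f$.

Under $f$, the likelihood ratio of the whole sample has second moment at most $(1+\lambda^2)^n\le e^{M^2}$. By the Cauchy–Schwarz inequality, $\mathscr E_\lambda$ has probability at least $e^{-M^2}/4$ under $f$. Now (5) gives (4).

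*Statement 2.* Write $\sin^{q+1}\mu$ as a finite sum $\sum_jb_j\cos(j\mu)$. Put $c(\xi)=M-\sum_jb_je^{j^2/2}\cos(j\xi)$, with $M$ so large that $c\ge1$. Then $g_0(\mu):=g(\mu,1)=M-\sin^{q+1}\mu$. We have $r(\mu,1)=|g_0'(\mu)|\ge|\mu|^q/C$ on $[-1,1]$, so Condition G($1/q$) holds. On $(0,1/2]$, the ratios $-g_0'/\mu^q$ and $-g_0''/\mu^{q-1}$ lie between positive constants.

The variable $h'(0)$ is an average of independent, identically distributed terms with mean zero and finite positive variance. By the central limit theorem, $\Pr\{h'(0)\ge\sigma\}$ has a positive limit. By Lemma 1, there is then a constant $\ell$ such that, for large $n$, with probability at least $1/C$,

$$h'(0)\ge\sigma\qquad\text{and}\qquad\|\bar g_n-g\|_3\le\ell\sigma.$$

Put $\omega=\sigma^{1/q}$. On this event, for a small constant $a$, a large constant $a'$ and large $n$,

$$h'(a\omega)\ge\sigma(1-Ca^q-\ell a\omega)>0,\qquad h'(a'\omega)\le\sigma\big(\ell-(a')^q/C\big)<0.$$

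So $h'$ has a zero $\mu^*\in(a\omega,a'\omega)$. Since $\sigma=o(\omega^{q-1})$, the ratio $-h''/\mu^{q-1}$ lies between positive constants on $[a\omega,1/2]$. Lemma 5 applies with $\lambda_1$ and $\lambda_2$ of order $\omega^{q-1}=n^{-(1-\beta)/2}$. This gives (4).

*Statement 3.* The models $c(\xi)=2+\lambda\cos\xi$, $0<\lambda\le1/4$, satisfy Assumption 2 with common $U$ and $B$. By Lemma 1, there is a constant $M\ge12e$ such that $\Pr(\mathscr E_\lambda)\ge1/2$ whenever $\lambda\ge M\sigma$. Take $\lambda=M(\varepsilon+\sigma)$, which is at most $1/4$ if $C$ is large. By (5), $r_n(\theta_k)>\varepsilon$ whenever

$$k<\frac{1+\log(1+\sigma/\varepsilon)}{4M(\varepsilon+\sigma)}.$$

Since $\log(1+x)\le x$, the right side is at least $\log(1+\sigma/\varepsilon)/(4M\sigma)$. ∎

The first statement shows that, for small $\delta$, the factor $\sqrt n$ cannot be reduced in the rate or the iteration count of Theorem 1, even for one fixed model. The second shows that the exponent in Theorem 3 is attained for $\beta=1/3,1/5,\dots$ The third shows that Theorem 2 gives the worst-case iteration count jointly in $n$ and $\varepsilon$, up to a power of $\log n$.

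These results have limitations. They concern stationary points, which need not be worst-case distributions. The constants depend on the dimension and are not evaluated, so the theorems give orders of growth and no numerical guarantee for a given experiment. Finally, the theorem of Hu et al. (2010) needs no moment condition and allows any compact convex $\mathscr M$, whereas our stronger conclusions hold with high probability under Assumptions 1 and 2. We do not know whether the $\sqrt n$ bound extends to all compact convex ambiguity sets.
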